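# Limits of Semidefinite Programming Bounds for Uncertain Linear Equations under Mesh Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far local quadratic constraints can improve the semidefinite programming (SDP) bound of Kanno and Takewaki on one standard finite element model. The model is a scalar elliptic equation in a cube, with a uniform tetrahedral mesh of size $h$, a fixed smooth nonzero load, and element moduli in $[1-\delta,1+\delta]$. For every $\delta<1$, the true nodal values stay bounded as $h\to0$. The widest nodal SDP interval stays bounded for $\delta<\sqrt{2/3}=0.8164\ldots$ and diverges above this value. Matrix multipliers raise the threshold to $\frac3{34}\sqrt{41+11\sqrt{33}}=0.9006\ldots$. No quadratic constraints derived from patches of vanishing diameter can raise it further. For element gradients there is no safe tolerance: for every $\delta\in(0,1)$, the widest interval obtainable from patches of diameter $O(h)$ exceeds the widest exact interval by a power of $1/h$.

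**Keywords**

Semidefinite program; Uncertain linear equations; Quadratic embedding; Mesh refinement; Elliptic systems

## 1 Introduction

This paper studies the sharpness of SDP bounds for stiffness equations with unknown-but-bounded element moduli. Kanno and Takewaki [9], following Calafiore and El Ghaoui [3], replace the constitutive law of each element by quadratic constraints and apply the $\mathcal S$-procedure. They obtain tight bounds for small frames and propose the method for general discretized structures and large uncertainties. They also note that no theory of its sharpness is available. It is natural to ask whether the bound survives mesh refinement and, if not, whether a better quadratic embedding would.

Earlier results concern general matrix data. Ben-Tal and Nemirovski [2] bounded the conservatism of an SDP for matrix inequalities that are affine in the parameters. Rohn [15] studied overestimation in enclosures for perturbed linear equations. Treil [16] showed that the gap between the complex structured singular value and its convex bound is unbounded. These results do not describe the refinement of a fixed boundary value problem.

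We answer both questions for the three-dimensional scalar equation, whose element matrices have rank three, as do the beam matrices of [9]. Let $\delta$ be the relative tolerance of the moduli, and put

$$\delta_1=\sqrt{2/3},\qquad \delta_2=\tfrac3{34}\sqrt{41+11\sqrt{33}}.$$

For every fixed smooth nonzero load, the widest interval for a nodal value behaves as follows when $h\to0$.

| Interval | $\delta<\delta_1$ | $\delta_1<\delta<\delta_2$ | $\delta_2<\delta<1$ |
|---|---|---|---|
| exact | bounded | bounded | bounded |
| SDP of [9] | bounded | diverges | diverges |
| SDP with $3\times3$ multipliers | bounded | bounded | diverges |
| all quadratic constraints valid on patches of diameter $o(1)$ | bounded | bounded | diverges |

We find the exact growth exponents in the second and third rows. We also show that element gradients are overestimated by a power of $1/h$ at every positive tolerance, even if all constraints valid on patches of diameter $O(h)$ are used.

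The cause is that the relaxation cannot distinguish a scalar equation from an elliptic system, and systems have singular solutions. Several ingredients come from earlier work. The interpretation of such relaxations through operator-valued parameters is familiar in robust control [11]. The number $\delta_1$ is Koshelev's threshold for continuity of solutions to symmetric systems, and Proposition 5.1(i) is a form of his weighted inequality [10]. Our singular profiles are of the types used by De Giorgi [6], Frehse [8] and Mooney [12]. In the plane, Piccinini and Spagnolo [14] showed that scalar isotropic coefficients improve the Hölder exponent, and our gradient result rests on an improvement of this kind. The contribution here is the analysis of the SDP bounds, in particular the lower bound against all local quadratic constraints.

Section 2 collects technical results. Sections 3 and 4 define the model and the bounds. Section 5 proves upper estimates, and section 6 constructs matching examples. The theorems are assembled in section 7, and section 8 concludes.

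## 2 Preliminary results

Balls $B_t$ are centered at a point $x_0\in\mathbb R^3$, and we write $r=|x-x_0|$ and $n=(x-x_0)/r$. Let $H$ be a real Hilbert space. The gradient $p=\nabla U$ of an $H$-valued function is a matrix with three columns, whose rows are denoted by $p^j$. For two such matrices and $c\ge1$, put

$$q\cdot p=\sum_jq^j\cdot p^j,\qquad q\times p=\sum_jq^j\times p^j,\qquad |p|_c^2=|p|^2+(c-1)|pn|^2 .$$

Thus $q\times p=0$ if and only if $p^{\rm T}q$ is symmetric. We always write $\sigma=p+q$ and call it the *flux*. The $L^2$-norm on a set $D$ is $\|\cdot\|_D$. Constants $C$ never depend on the mesh size, the patch diameter, or $H$.

### 2.1 Two exponents

For $0<a<3/2$ and $\omega\in\mathbb R$, let $\alpha=a-\frac12+i\omega$ and $\lambda=\alpha(\alpha+1)$. Define

$$d_1(a)=\Big(1+\frac{8a^2}{(9/4-a^2)^2}\Big)^{-1/2},\qquad d_2(a)=\min_{\omega}\frac{|\lambda-2|}{|\lambda|+2}.\tag{1}$$

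The minimum exists, since the quotient is less than one for $\omega\ne0$ and tends to one as $|\omega|\to\infty$.

**Lemma 2.1.** *Both functions are continuous decreasing bijections from $(0,3/2)$ to $(0,1)$, and $d_i(1/2)=\delta_i$.*

*Proof.* The assertions on $d_1$ are immediate. The quotient in (1) extends continuously to $[0,3/2]\times[-\infty,\infty]$, so $d_2$ is continuous, with limits 1 and 0 at the endpoints.

Move a minimizing $\lambda$ a distance $t$ along the segment toward 2. The numerator decreases by $t$ and the denominator by at most $t$, so the quotient strictly decreases. Along this segment, $\operatorname{Re}\sqrt{\lambda+1/4}$ takes every value between $a$ and $3/2$. Hence $d_2$ is strictly decreasing.

For $a=1/2$ and $y=|\omega|/\sqrt{1+\omega^2}$, the quotient is $\sqrt{4-3y^2}/(2+y-2y^2)$. Its only critical point in $(0,1)$ solves $3y^2+3y=2$ and gives $\delta_2$. □

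For $\delta\in(0,1)$, define $a_1$ and $a_2$ by $d_i(a_i)=\delta$. Then $a_i>1/2$ if and only if $\delta<\delta_i$. Explicitly,

$$a_1=\frac{\sqrt{9-\delta^2}-2\sqrt2\,\delta}{2\sqrt{1-\delta^2}}.$$

### 2.2 Technical lemmas

Given $a$, choose a minimizer $\omega_0\ge0$ in (1), with corresponding values $\alpha_0$ and $\lambda_0$. Since $d_2<1$, we have $\lambda_0\notin(-\infty,0]$. Put

$$c(a)=\frac{|\alpha_0+1|}{|\alpha_0|}>1,\qquad \nu=\frac{2-\lambda_0}{|2-\lambda_0|},\qquad \mu=\frac{d_2\nu|\lambda_0|}{\lambda_0},\qquad \mu'=-d_2\nu .$$

It follows from (1) that

$$|\mu|=|\mu'|=d_2,\qquad (1+\mu)\lambda_0=2(1+\mu').\tag{2}$$

For the nonzero eigenvalues $k=2,6,12,\dots$ of the spherical Laplacian, define

$$M_c(\omega,k)=\frac{(c|\alpha|^2+k)(|\alpha+1|^2/c+k)}{|\lambda-k|^2}.$$

**Lemma 2.2.** *We have $M_1\le d_1^{-2}$. For $c=c(a)$ we have*

$$M_c\le d_2^{-2},\qquad d_2^2<4c/(c+1)^2,\qquad|\lambda_0|<2 .$$

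*Outside any neighborhood of the points $(\pm\omega_0,2)$, the supremum of $M_c$ is less than $d_2^{-2}$.*

*Proof.* Put $\tau=a^2+\omega^2+\frac14$, $m=|\lambda|=\sqrt{\tau^2-a^2}$ and $b=c+c^{-1}-2$. Expansion gives $M_c=1+\Delta/G_k$, where

$$\Delta=b\tau-a(c-c^{-1})+4a^2,\qquad G_k=\frac{|\lambda-k|^2}k=\frac{m^2}k+k+2\tau-4a^2 .$$

For $c=1$, use $G_k\ge(k+\frac14-a^2)^2/k\ge(\frac94-a^2)^2/2$.

Now let $c=c(a)$ and $N=d_2^{-2}-1$. We have

$$M_c(\omega,2)=\frac{(m+2)^2+2\big(\sqrt c\,|\alpha|-|\alpha+1|/\sqrt c\big)^2}{|\lambda-2|^2},$$

and the second square vanishes to second order at the value $\tau_0$ corresponding to $\omega_0$. Consider

$$\Phi(\tau)=NG_2-\Delta=G_2\,\big(d_2^{-2}-M_c(\omega,2)\big),$$

which is a strictly convex quadratic polynomial. The optimality of $\omega_0$ gives $\Phi(\tau_0)=0$ and

$$\Phi'(\tau_0)=N(\tau_0+2)-b\ge0,\tag{3}$$

with equality if $\omega_0>0$. Hence $\Phi>0$ at every other $\tau\ge a^2+\frac14$. Since $\Phi/G_2\to N$ at infinity, the case $k=2$ is settled.

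The point $\tau_0$ maximizes $(m+2a^2-\tau)/(m+2)^2$. If $\omega_0>0$, stationarity reads $m+2=2\tau(2\tau+2m-1)$, which forces $|\lambda_0|<\tau_0<1$. If $\omega_0=0$, then $|\lambda_0|=|a^2-\frac14|<2$.

We next show that $b<4N$, which is equivalent to $d_2^2<4c/(c+1)^2$. If $\tau_0<2$, this follows from (3). Otherwise $\omega_0=0$ and $\lambda_0\ge3/2$, so that $b=1/\lambda_0<1$ and $d_2\le1/7$.

Finally, let $k\ge6$. Where $m\le2$, the function $G_2$ is bounded and $G_k\ge G_2+2$, so $\Delta/G_k$ is uniformly below $N$. Where $m\ge2$, we have $G_k\ge G_*:=2m+2\tau-4a^2$. At $m=2$, the function $NG_*-\Delta$ equals $\Phi>0$, and its derivative in $\tau$ is at least $4N-b>0$. Since $0<G_*\le4\tau$, the quotient $\Delta/G_k$ is again uniformly below $N$. □

**Lemma 2.3 (Krein's extension theorem).** *Let $H$ be finite-dimensional. If $q^{\rm T}q\preceq\delta^2p^{\rm T}p$ and $q\times p=0$, then $q=Zp$ for a symmetric operator $Z$ on $H$ with $\|Z\|\le\delta$.*

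*Proof.* The map $pv\mapsto qv$ is well defined on the range of $p$, symmetric, and of norm at most $\delta$. Such a map has a symmetric extension of the same norm; see [5]. □

## 3 Uncertain linear equations

Divide $\Omega=(0,1)^3$ into cubes of side $h$. Divide each cube into the six tetrahedra around its diagonal in the direction $(1,1,1)$. Let $V_h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$, with nodal basis $v_x$ and interpolation operator $I_h$.

Fix $\delta\in(0,1)$ and a nonzero load $f\in C^\infty(\overline\Omega)$. The uncertain equations for $u\in V_h$ are

$$\sum_T(1+\zeta_T)\int_T\nabla u\cdot\nabla v=\int_\Omega fv\quad(v\in V_h),\qquad|\zeta_T|\le\delta .\tag{4}$$

They describe, for example, steady heat conduction or seepage. They have the form treated in [9, section 3], with element matrices of rank three and a certain load.

**Proposition 3.1.** *Every solution of (4) satisfies $\max|u|\le C$.*

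*Proof.* We use the classical truncation argument; compare [4]. Each tetrahedron has three edges parallel to the axes. The integral $\int_T\nabla u\cdot\nabla v$ is $h/6$ times the sum of the products of the differences of $u$ and $v$ along these edges.

For $t\ge0$, let $v$ have the nodal values $(u-t)_+$, and put $y(t)=\int v$. Equation (4) gives $\|\nabla v\|_\Omega^2\le Cy$. The support of $v$ has volume at most $-4y'(t)$, so the Sobolev and Hölder inequalities give $y\le C(-y')^{5/3}$. Thus $(y^{2/5})'\le-1/C$ while $y>0$. Since $y(0)\le C$, we obtain $u\le C$. The same argument applies to $-u$. □

## 4 Semidefinite programming bounds

### 4.1 Problem formulation

Put $p_T=\nabla u|_T$, and introduce variables $q_T$ for $\zeta_Tp_T$. With a homogenizing variable $t$, write $\xi=(q,u,t)$ and

$$(L\xi)_x=\int(p+q)\cdot\nabla v_x-t\int fv_x .$$

Let $g$ be a linear functional on $V_h$, and let $\mathcal Q$ be a convex cone of quadratic forms in $\xi$. Define $R(\mathcal Q,g)$ as the infimum of all $R\ge0$ for which some $\hat u\in\mathbb R$, $w\ge0$ and $Q\in\mathcal Q$ satisfy

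$$R^2t^2-(g(u)-\hat ut)^2+w|L\xi|^2-Q(\xi)\ge0\qquad\text{for all }\xi .\tag{5}$$

This is the smallest half-width that the $\mathcal S$-procedure certifies for $g(u)$. We consider three cones.

* $\mathcal Q_{\rm K}$ is generated by the forms $\delta^2|p_T|^2-|q_T|^2$ and $\pm(q_{T,j}p_{T,j+1}-q_{T,j+1}p_{T,j})$, $j=1,2$. By a Schur complement and a rescaling of the multipliers, $R(\mathcal Q_{\rm K},g)^2$ is the optimal value of Problem (67) of [9] for the output $g$.
* $\mathcal Q_{\rm M}$ is generated by the forms $\delta^2p_T\cdot Wp_T-q_T\cdot Wq_T$ with $W\succeq O$, and by the components of $\pm q_T\times p_T$. These are the matrix multipliers of robust control [7].
* $\mathcal Q_\rho$, for $\rho\ge2h$, contains every local constraint. A *patch* is a union $D$ of elements with diameter at most $\rho$. A *local state* on $D$ is a vector $(q,u,1)$ such that $q_T=\zeta_Tp_T$ with $|\zeta_T|\le\delta$ for all $T\subset D$, and $(L\xi)_x=0$ whenever $\operatorname{supp}v_x\subset D$. The cone is generated by the forms that are nonnegative on all local states of some patch.

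Thus $\mathcal Q_{\rm K}\subset\mathcal Q_{\rm M}\subset\mathcal Q_\rho$. Let $R_0^{\rm K}$, $R_0^{\rm M}$ and $R_0^\rho$ be the maxima of the corresponding half-widths over all nodal values $g(u)=u(x)$. Define $R_1^{\rm K}$, $R_1^{\rm M}$ and $R_1^\rho$ in the same way for the gradient components $g(u)=\partial_iu|_T$. The largest exact half-widths are denoted by $R_0^{\rm ex}$ and $R_1^{\rm ex}$.

*Remark 4.1.* The two equations in $\mathcal Q_{\rm K}$ do not force $q_T$ to be parallel to $p_T$, contrary to [9, Proposition 5.3]. A counterexample is $p_T=(1,0,0)$, $q_T=(0,0,\delta)$. The bound of [9] remains valid. Our results on $\mathcal Q_{\rm K}$ hold with or without the missing third equation. ■

### 4.2 Relaxed states

A *relaxed state* consists of a finite-dimensional space $H$, a unit vector $e\in H$, a function $U\in V_h\otimes H$, and an elementwise constant $q$, such that $L(q^j,U^j,e^j)=0$ for every component $j$. It *satisfies* $\mathcal Q$ if $\sum_jQ(q^j,U^j,e^j)\ge0$ for all $Q\in\mathcal Q$. This sum does not depend on the orthonormal basis of $H$.

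With $p=\nabla U$, we distinguish three pointwise conditions:

$$\text{(K)}\ \ |q|\le\delta|p|;\qquad\text{(M)}\ \ q^{\rm T}q\preceq\delta^2p^{\rm T}p;\qquad\text{(S)}\ \ H=\mathbb R,\ q=\zeta p,\ |\zeta|\le\delta .$$

**Proposition 4.2.** *(i) If a relaxed state satisfies $\mathcal Q$, then the part of $g(U)$ orthogonal to $e$ has norm at most $R(\mathcal Q,g)$.*

*(ii) $R(\mathcal Q_{\rm K},g)$ is at most the supremum of $|g(U)|$ over relaxed states with (K). The same holds for $\mathcal Q_{\rm M}$ and (M).*

*Proof.* Summing (5) over the components gives $|g(U)-\hat ue|\le R$, which proves (i).

For (ii), set $\hat u$ and the multipliers of the cross products to zero. The remaining SDP is strictly feasible. Indeed, on the subspace $t=0$, $L\xi=0$ we have $\|p\|_\Omega\le\|q\|_\Omega$, so $\|q\|_\Omega^2-\delta^2\|p\|_\Omega^2$ is positive definite there. Take a large multiple of this form as $-Q$, and then take $w$ and $R$ large.

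Strong duality therefore holds. Writing the dual matrix as a Gram matrix turns the dual problem into the maximization of $|g(U)|^2$ over the stated relaxed states. □

## 5 Upper estimates

### 5.1 Weighted inequalities

Call $(p,q)$ an *equilibrium pair* if $p$ is a gradient and $\operatorname{div}\sigma=0$. Write $\|p\|_{(a)}^2=\int_{\mathbb R^3}r^{-2a}|p|^2$.

**Proposition 5.1.** *Let $0<a<3/2$, $d_i=d_i(a)$ and $c=c(a)$. Every equilibrium pair on $\mathbb R^3$ with $\|p\|_{(a)}+\|q\|_{(a)}<\infty$ satisfies:*

*(i) $\int r^{-2a}(|q|^2-d_1^2|p|^2)\ge0$;*

*(ii) $J:=\int r^{-2a}(|q|_c^2-d_2^2|p|_c^2)\ge0$;*

*(iii) if $H=\mathbb R$, then $\|p\|_{(a)}^2\le C\big(J+\int r^{-2a}|q\times p|\big)$.*

*Proof.* We may treat one component at a time. On each sphere, expand the fields along $Yn$ and $k^{-1/2}\nabla_{S^2}Y$, where $Y$ runs through real orthonormal spherical harmonics with eigenvalue $k$. Denote the radial and tangential coefficients by the subscripts ${\rm r}$ and ${\rm t}$. On the orthogonal complement of these fields, $p=0$.

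The equations of an equilibrium pair become

$$(rp_{\rm t})'=\sqrt k\,p_{\rm r},\qquad (r^2\sigma_{\rm r})'=\sqrt k\,r\sigma_{\rm t}.$$

Multiply the coefficients by $r^{3/2-a}$ and take the Fourier transform in $\log r$. This is an isometry for the weighted norm. For $k=0$ we obtain $\hat q=-\hat p$. For $k\ge2$ we obtain

$$\hat p=z\,(\alpha,\sqrt k),\qquad(\lambda-k)z=\sqrt k\,\hat q_{\rm t}-(\alpha+1)\hat q_{\rm r}.$$

The Cauchy–Schwarz inequality gives $|\hat p|_c^2\le M_c|\hat q|_c^2$ for every $c\ge1$. Lemma 2.2 now proves (i) and (ii).

For (iii), let $(p_*,q_*)$ be the part with $k=2$. The strict inequality in Lemma 2.2 gives

$$\|p-p_*\|_{(a)}^2+\|q-q_*\|_{(a)}^2\le CJ.\tag{6}$$

For $k=2$, the integrand of $J$ is a positive semidefinite Hermitian form in $\hat q$. It is continuous in $\omega$ and uniformly definite away from $\pm\omega_0$. By (2), its one-dimensional null space at $\omega_0$ is spanned by

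$$\hat q=(\mu\alpha_0,\mu'\sqrt2),\qquad\text{with}\qquad\hat p=(\alpha_0,\sqrt2).$$

At $-\omega_0$ it is spanned by the conjugate vector.

We claim that the form $\operatorname{Re}(\hat q_{\rm r}\overline{\hat p_{\rm t}}-\hat p_{\rm r}\overline{\hat q_{\rm t}})$ is positive on these vectors. Its value is $\sqrt2\,d_2\operatorname{Re}(\nu\beta)$, where $\beta=\bar\alpha_0+|\lambda_0|/(\alpha_0+1)$. Since $\lambda_0\beta=|\lambda_0|\bar\beta$, this is a positive multiple of $(2-|\lambda_0|)\operatorname{Re}\beta$. We know that $|\lambda_0|<2$. Moreover,

$$\operatorname{Re}\beta=|\alpha_0|\big(\cos\arg\alpha_0+\cos\arg(\alpha_0+1)\big)>0,$$

because $\operatorname{Re}\alpha_0>-1/2$ and $\alpha_0$ is not a negative real number. This proves the claim.

Let $I$ be the integral of this form over the modes with $k=2$. By compactness near $\pm\omega_0$, adding a large multiple of the integrand of $J$ makes the form uniformly definite. Hence

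$$\|p_*\|_{(a)}^2+\|q_*\|_{(a)}^2\le C(J+|I|).\tag{7}$$

On each sphere there are vectors $y_1,\dots,y_4\in\mathbb R^3$ such that

$$p_*=(y_1\cdot n)n+y_2^{\rm tan},\qquad q_*=(y_3\cdot n)n+y_4^{\rm tan},$$

where $y^{\rm tan}=y-(y\cdot n)n$. Put $X=y_2y_3^{\rm T}-y_4y_1^{\rm T}$. By Plancherel's theorem, $I$ is a constant multiple of $\int r^{2-2a}\operatorname{tr}X\,dr$.

The tangential part of $q_*\times p_*$ is $n\times Xn$. It vanishes for all $n$ only if $X$ is a multiple of the identity, whereas $\operatorname{rank}X\le2$. Compactness of the set of singular matrices of norm one therefore gives $|\operatorname{tr}X|\le C\int_{S^2}|n\times Xn|$. Using (6), we obtain

$$|I|\le C\int r^{-2a}|q_*\times p_*|\le C\int r^{-2a}|q\times p|+C\sqrt J\,\big(\|p\|_{(a)}+\|q\|_{(a)}\big).$$

Combining this with (6), (7) and Young's inequality proves (iii). □

### 5.2 Decay of energy

Put $Q_c=|q|_c^2-\delta^2|p|_c^2$. Call $c\ge1$ *admissible* if $\delta^2<4c/(c+1)^2$. In that case,

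$$Q_c+\frac{4c}{c+1}\,\sigma\cdot p\quad\text{is positive definite in }(p,q).\tag{8}$$

Indeed, it is a sum of binary forms with leading coefficient $w\in\{1,c\}$ and determinant $w^2\big(4c/(c+1)^2-\delta^2\big)$.

By Lemma 2.2, $c_0=c(a_2)$ is admissible. Fix $\varepsilon_0\in(0,1]$ such that the form (8) with $c=c_0$ is at least $\varepsilon_0|p||q|$. Define three classes of square-integrable equilibrium pairs on $B_1$:

* $\mathcal L_{\rm K}$ consists of the pairs with $Q_1\le0$.
* $\mathcal L_{\rm M}$ consists of the pairs with $Q_c\le0$ for every admissible $c$.
* $\mathcal L_{\rm S}$ consists of the scalar pairs in $\mathcal L_{\rm M}$ with $Q_{c_0}+\varepsilon_0|q\times p|\le0$.

For each class, let $A$ be the supremum of all $a\le3/2$ such that $\|p\|_{B_t}\le C_at^a\|p\|_{B_1}$ holds for all $t\le1$ and all pairs in the class.

**Proposition 5.2.** *We have $A_{\rm K}\ge a_1$, $A_{\rm M}\ge a_2$ and $A_{\rm S}>a_2$.*

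*Proof.* The Caccioppoli and Poincaré inequalities give $\|p\|_{B_t}\le C\|p\|_{B_{2t}\setminus B_t}$. Hence $A>0$ by hole filling [17].

Suppose that one of the assertions fails, and take the first that does. For $\mathcal L_{\rm S}$ this means $A=a_2$, since $\mathcal L_{\rm S}\subset\mathcal L_{\rm M}$. Let $Q$ be $Q_1$, $Q_{c(A)}$, or $Q_{c_0}+\varepsilon_0|q\times p|$, respectively. In the second case $c(A)$ is admissible, because $\delta<d_2(A)$. Thus $Q\le0$ on the class. Proposition 5.1 gives

$$\|p\|_{(A)}^2\le C\int r^{-2A}Q\tag{9}$$

for equilibrium pairs on $\mathbb R^3$ of finite weighted norm, which are scalar in the third case.

Take a pair in the class and radii $0<t<s\le1$, and put $y(t)=t^{-2A}\|p\|_{B_t}^2$. We modify the pair off the annulus $B_s\setminus B_t$. In $B_t$, replace $U$ by the harmonic function with the same trace, and replace $\sigma$ by the harmonic gradient with the same normal trace. Outside $B_s$, extend $U$ minus its mean, and $\sigma$, by the exterior Dirichlet and Neumann problems.

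The new fields have $L^2$-norms at most $C\|p\|_{B_t}$ inside and $C\|p\|_{B_s}$ outside. The inner fields are harmonic and $2A<3$, so the squared weighted norms are at most $Cy(t)$ and $Cy(s)$. Applying (9) to the modified pair bounds $\int_{B_s\setminus B_t}r^{-2A}|p|^2$ by $C(y(t)+y(s))$. Integration by parts then gives

$$\int_t^sy(r)\frac{dr}r\le C_0\big(y(t)+y(s)\big).$$

For fixed $s$, this says that $t^{1/C_0}\big(\int_t^sy\,dr/r-C_0y(s)\big)$ is nonincreasing in $t$. It tends to zero as $t\to0$, since $y(t)=O(t^{-\eta})$ for every $\eta>0$ by the definition of $A$. Therefore

$$Y(s):=\int_0^sy\,\frac{dr}r\le C_0y(s)=C_0sY'(s),$$

and so $Y(s)\le C_0s^{1/C_0}y(1)$. Since $y(s)\le CY(2s)$, the decay estimate holds with the exponent $A+1/(2C_0)$. This contradicts the definition of $A$. □

### 5.3 Finite element estimate

For $x_0\in\overline\Omega$, put $[F]_a=\sup_{t\ge h}t^{-a}\|F\|_{B_t\cap\Omega}$.

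**Proposition 5.3.** *Let $U\in V_h\otimes H$ and $q$ satisfy (K), (M) or (S), and suppose that*

$$\int\sigma\cdot\nabla v=\int F\cdot\nabla v\qquad(v\in V_h\otimes H).$$

*If $0<a<A$ for the corresponding class, then $[p]_a\le C[F]_a$, uniformly in $x_0$. Consequently,*

$$|p_T|\le Ch^{a-3/2}[F]_a\qquad(x_0\in T),\tag{10}$$

*and, if $a\ne1/2$,*

$$t^{-3/2}\|U\|_{B_t\cap\Omega}\le C\max\{1,t^{a-1/2}\}[F]_a\qquad(h\le t\le1).\tag{11}$$

*Proof.* We use compactness in the manner of [1], together with the div–curl argument of [13].

Reflect the mesh across the faces of the cube. Extend $U$ oddly, and extend $q$ and $F$ by the same rule as $\nabla U$. The equation holds on the extended mesh, because the alternating sum of the reflections of a test function lies in $V_h\otimes H$. Norms on $B_t$ and $B_t\cap\Omega$ are comparable for $t\le1$.

Fix $a'\in(a,A)$. Choose $\theta<1/2$ so small that

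$$(1+\delta)C_{a'}^2(2\theta)^{2a'}<\tfrac14(1-\delta)\theta^{2a}.$$

We claim that, for some $N$,

$$\|p\|_{B_{\theta t}}\le\tfrac12\theta^a\|p\|_{B_t}+N\|F\|_{B_t}\qquad(Nh\le t\le1).\tag{12}$$

Otherwise, rescaling gives a sequence on $B_1$ with mesh sizes $h_N\to0$ and

$$\|p_N\|_{B_1}=1,\qquad\|F_N\|_{B_1}\to0,\qquad\|p_N\|_{B_\theta}>\tfrac12\theta^a.$$

Subtract the mean of $U_N$, and expand $U_N$ in the Neumann eigenfunctions of $B_1$. By Gram–Schmidt, embed $H_N$ isometrically in $\ell_2$ so that the $j$th coefficient lies in the span of the first $j$ unit vectors. The tails of the expansions are uniformly small in $L^2$. Along a subsequence, therefore, $U_N\to U$ strongly in $L^2(B_1;\ell_2)$ and $(p_N,q_N)\to(p,q)$ weakly. Testing with interpolants of smooth functions shows that $(p,q)$ is an equilibrium pair.

For $\chi\in C_c^\infty(B_1)$, the interpolation error of $\chi U_N$ is $O(h_N)$ in $H^1$, because $U_N$ is affine on each element. Testing with this interpolant gives

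$$\int\chi\,\sigma_N\cdot p_N=-\int\sigma_N\cdot(U_N\otimes\nabla\chi)+o(1)\longrightarrow\int\chi\,\sigma\cdot p .\tag{13}$$

By (8) and (13), the integral $\int\chi Q_c$ is lower semicontinuous along the sequence for $\chi\ge0$ and admissible $c$. The same holds with the integrand $Q_{c_0}+\varepsilon_0\,z\cdot(q\times p)$, for each constant unit vector $z$. Hence the limit belongs to the corresponding class $\mathcal L$.

We have $(1-\delta)|p|^2\le\sigma\cdot p\le(1+\delta)|p|^2$, both along the sequence and in the limit. Thus (13) yields

$$\tfrac14(1-\delta)\theta^{2a}\le(1+\delta)\|p\|_{B_{2\theta}}^2\le(1+\delta)C_{a'}^2(2\theta)^{2a'},$$

a contradiction. This proves (12).

Iterating (12) from the energy estimate $(1-\delta)\|p\|_\Omega\le\|F\|_\Omega$ gives $[p]_a\le C[F]_a$, and hence (10). By Poincaré's inequality, the means of $U$ on $B_t$ and $B_{2t}$ differ by at most $Ct^{a-1/2}[p]_a$. Summing over dyadic radii gives (11). □

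## 6 Singular relaxed states

Let $\tilde u\in H^2(\Omega)\cap C^\infty(\Omega)$ solve $-\Delta\tilde u=f$ with zero boundary values. Fix $x_0\in\Omega$ with $\nabla\tilde u(x_0)\ne0$. For a sufficiently small $r_0$, let $\chi(r)$ be a smooth cutoff equal to one on $B_{r_0}$ and supported in $B_{2r_0}$.

For a real or complex field $V=\phi(r)n$, we have

$$\begin{aligned}\nabla V&=\phi'\,nn^{\rm T}+\frac\phi r(I-nn^{\rm T}),\\ \Sigma V:=\tfrac12\big((\operatorname{div}V)I-\nabla V\big)&=\frac\phi r\,nn^{\rm T}+\frac12\Big(\phi'+\frac\phi r\Big)(I-nn^{\rm T}).\end{aligned}\tag{14}$$

If $V\in H^1$, then $\operatorname{div}\Sigma V=0$, because $\nabla V$ is symmetric.

### 6.1 Scalar multipliers

**Proposition 6.1.** *If $a_1<a<1/2$, then $R_0^{\rm K}\ge h^{a-1/2}/C$ for small $h$.*

*Proof.* Put $\alpha=a-\frac12$, $d=d_1(a)<\delta$ and

$$s=\frac{4a}{2+(\alpha+1)^2}=\frac{(1-d^2)(\alpha^2+2)}{2a}.$$

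These expressions show that $1-d<s<1$. For $h\le t\le r_0$, define

$$\psi=(r^2+t^2)^{(\alpha-1)/2},\qquad V=\chi\psi\,(x-x_0),$$

and give $V$ the flux $s\Sigma V$. On $B_{r_0}$, put $\gamma=r\phi'/\phi\in[\alpha,1]$. By (14),

$$\frac{|q|^2-d^2|p|^2}{\psi^2}=(s-\gamma)^2+2\Big(\frac{s(\gamma+1)}2-1\Big)^2-d^2(\gamma^2+2).$$

The right-hand side is convex in $\gamma$, zero at $\gamma=\alpha$, and negative at $\gamma=1$. Hence $\delta^2|p|^2-|q|^2\ge2(\delta^2-d^2)\psi^2$ on $B_{r_0}$.

Let $\tilde u_h$ solve (4) with $\zeta=0$. Apply (10) to $\tilde u_h-I_h\tilde u$, with $q=0$ and $F=\nabla(\tilde u-I_h\tilde u)$. The exponent 1 is allowed, since $q=0$ satisfies (K) for arbitrarily small tolerances. We obtain $|\nabla\tilde u_h-\nabla\tilde u|\le Ch^{1/2}$ on $B_{3r_0}$, and so $|\nabla\tilde u_h|\ge1/C$ there.

Take $U=(\tilde u_h,\eta I_hV)$ and $e=(1,0)$. Let the flux consist of $\nabla\tilde u_h$ and the element averages of $\eta s\Sigma V$. This is a relaxed state. Outside $B_{r_0}$, the function $\psi$ and the gradient of $V$ are bounded uniformly in $t$. The second derivatives of $V$ are $O(\psi/t)$ everywhere. Thus, for a fixed small $\eta$ and large $t/h$,

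$$\delta^2|p|^2-|q|^2\ge\psi^2/C,\qquad|q\times p|\le C\psi^2h/t\qquad\text{on }B_{3r_0}.\tag{15}$$

On elements that miss $B_{2r_0}$, we have $q=0$.

It remains to cancel $S_T=q_T\times p_T$. Suppose that $S_T\ne0$. For the four vertices $x$ of $T$, choose bounded vectors $b_x\perp\nabla v_x|_T$ with

$$\sum_xb_x\times h\nabla v_x|_T=-S_T/|S_T| .$$

This is possible because each summand ranges over the plane parallel to one face. For each $x$, add a new component $|S_T|^{1/2}hv_x$ to $U$. Give it the flux $|S_T|^{1/2}b_x$ on $T$, the opposite flux on the neighbor $T'$ across the face opposite $x$, and zero flux elsewhere.

This flux is in discrete equilibrium, since $|T|=|T'|$ and $b_x$ is tangent to the common face. As $v_x=0$ on $T'$, the new component contributes to $q\times p=\sigma\times p$ only on $T$. After all these additions, $q\times p=0$ everywhere.

The additions are supported in $B_{3r_0}$ and increase $|q|^2$ by at most $C\psi^2h/t$. By (15), condition (K) still holds if $t=Nh$ with a large fixed $N$. The state therefore satisfies $\mathcal Q_{\rm K}$. Since $|V|\ge t^\alpha/C$ at nodes with $r$ comparable to $t$, Proposition 4.2(i) completes the proof. □

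### 6.2 Arbitrary local constraints

We next construct a relaxed state that is, on every patch, an orthogonal sum of true local states. The moduli are replaced by symmetric matrices that are constant on small cells. Thin layers between the cells prevent any patch from meeting two matrices that do not commute.

**Proposition 6.2.** *For every $\varepsilon>0$ there is $\rho_0>0$ such that, whenever $2h\le\rho\le\rho_0$,*

$$R_1^\rho\ge\rho^{\,a_2-3/2+\varepsilon}.$$

*If $\delta>\delta_2$, then also $R_0^\rho\ge\rho^{\,a_2-1/2+\varepsilon}$.*

*Proof.* Write $a=a_2$.

*Step 1: three true solutions.* For small $\zeta\in C_c^\infty(\Omega\setminus\{x_0\})$, let $u_\zeta\in H_0^1\cap H^2$ solve $-\operatorname{div}((1+\zeta)\nabla u_\zeta)=f$. Let $\Gamma$ be the Green function of the cube, and let $z\ne0$. The derivative of $z\cdot\nabla u_\zeta(x_0)$ at $\zeta=0$ is

$$-\int\zeta\,\nabla\tilde u\cdot\nabla_x\big(z\cdot\nabla_y\Gamma(x,y)\big)\big|_{y=x_0}\,dx .$$

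With $v=\nabla\tilde u(x_0)$, the leading term of the kernel is a nonzero multiple of $r^{-3}\big(3(v\cdot n)(z\cdot n)-v\cdot z\big)$. This does not vanish identically, so the derivative of $\zeta\mapsto\nabla u_\zeta(x_0)$ is onto.

By the inverse function theorem, there are $\zeta_1,\zeta_2,\zeta_3$ with $|\zeta_j|\le\delta/2$ whose solutions $u_j$ have independent gradients at $x_0$. Shrink $r_0$ so that this holds on $B_{3r_0}$.

*Step 2: a singular continuum state.* Regard $H=\mathbb R^3\oplus\mathbb C^3$ as a real space. Put $V=\chi r^{\alpha_0}n$ and

$$U=\frac{(u_j)_j}{\sqrt3}\oplus\eta V,\qquad \sigma=\frac{((1+\zeta_j)\nabla u_j)_j}{\sqrt3}\oplus\eta(1+\mu)\alpha_0\Sigma V,\qquad e=\frac{(1,1,1)}{\sqrt3}\oplus0 .$$

Then $U\in H_0^1$ and $-\operatorname{div}\sigma=fe$. By (14), $q\times p=0$.

On $B_{r_0}$, equations (2) and (14) show that the second block of $q$ arises from that of $p$ by multiplying the radial part by $\mu$ and the tangential part by $\mu'$. This block therefore satisfies (M) with equality there. On $B_{2r_0}\setminus B_{r_0}$ it is bounded, while the first block makes a uniformly positive definite contribution to $\delta^2p^{\rm T}p-q^{\rm T}q$. For a fixed small $\eta$, condition (M) thus holds everywhere.

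*Step 3: a discrete state.* Take a grid of cubic cells of side $\ell$, where $\rho\le\ell\ll1$. In each cell that meets $\operatorname{supp}q$, apply Lemma 2.3 at one point other than $x_0$ to obtain an operator $Z$. In the other cells take $Z=0$.

Set $Z_T=Z$ if $T$ lies in the cell at distance greater than $\rho$ from its boundary. Set $Z_T=0$ on the remaining elements, whose union we call $\Lambda$. Let $U_h\in V_h\otimes H$ solve

$$\sum_T\int_T(I+Z_T)\nabla U_h\cdot\nabla v=\int f\,e\cdot v\qquad(v\in V_h\otimes H),$$

and put $q_{h,T}=Z_T\nabla U_h|_T$.

On any patch, the operators $Z_T$ take at most one nonzero value. In an orthonormal eigenbasis of that operator, every component $(q_h^j,U_h^j,e^j)$ satisfies the scalar equations of the patch, with $|\zeta_T|\le\delta$ and the load $e^jf$.

If $e^j\ne0$, the component is a multiple of a local state. If $e^j=0$, it is a limit of such multiples, as one sees by adding a small multiple of a solution of (4) with the same moduli on the patch. Hence this relaxed state satisfies $\mathcal Q_\rho$.

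*Step 4: the error.* The difference $E=U_h-I_hU$, together with $Z_T\nabla E$, satisfies (M) and the equation of Proposition 5.3, where

$$F=\sigma-(I+Z_T)\nabla I_hU .$$

Here $I_hV$ is set to zero at nodes within distance $h$ of $x_0$.

Take a compact neighborhood of $\operatorname{supp}q\cup\operatorname{supp}\chi$ in $\Omega$. On it, $p$ and $q$ are $O(r^{a-3/2})$ and their derivatives are $O(r^{a-5/2})$. Therefore

$$|F|\le Cr^{a-3/2}\big(\min\{1,\ell/r\}+1_\Lambda\big)$$

there. Outside it, $F=\nabla(U-I_hU)$ has $L^2$-norm $O(h)$. The set $\Lambda$ occupies a fraction $O(\rho/\ell)$ of each cell. For $0<\gamma<\min\{a,1\}$, we use $\min\{1,\ell/r\}\le(\ell/r)^\gamma$ and integrate to obtain

$$[F]_{a-\gamma}\le C\big(\ell^\gamma+\sqrt{\rho/\ell}\,\big).$$

Choose $\ell=\rho^{1/(1+2\gamma)}$, so that $[F]_{a-\gamma}\le C\ell^\gamma$. For $t=N\ell$, Proposition 5.3 gives

$$\|\nabla E\|_{B_t}\le CN^{-\gamma}t^a,\qquad\text{and, if }a<\tfrac12,\qquad\|E\|_{B_t}\le CN^{-\gamma}t^{a+1}.$$

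On the other hand, $\|\nabla I_hV\|_{B_t}\ge t^a/C$ and $\|I_hV\|_{B_t}\ge t^{a+1}/C$.

Fix $N$ large. The second block of $U_h$ then has a gradient of size at least $\ell^{a-3/2}/C$ on some element. If $a<1/2$, it also has a nodal value of size at least $\ell^{a-1/2}/C$. This block is orthogonal to $e$. Apply Proposition 4.2(i), with $\gamma$ sufficiently small. □

## 7 Behavior under mesh refinement

The following theorems concern model (4), with $\delta\in(0,1)$ and the smooth nonzero load $f$ fixed, as $h\to0$. Recall from Proposition 3.1 that $R_0^{\rm ex}=O(1)$.

**Theorem 7.1 (the bound of [9]).** *If $\delta<\delta_1$, then $R_0^{\rm K}=O(1)$. If $\delta>\delta_1$, then*

$$R_0^{\rm K}=h^{\,a_1-1/2+o(1)}\to\infty.$$

*Proof.* Write $fe=-\operatorname{div}F$ with $F$ bounded, so that $[F]_a\le C$ for $0<a\le3/2$. Apply (11) with $t=2h$ at each node, and use the equivalence of norms on an element. Propositions 4.2(ii) and 5.2 then give

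$$R_0^{\rm K}\le C\max\{1,h^{a-1/2}\}\qquad(0<a<a_1,\ a\ne1/2).$$

If $\delta<\delta_1$, we may take $a>1/2$. If $\delta>\delta_1$, Proposition 6.1 gives the matching lower bound. □

**Theorem 7.2 (the best local bound).** *If $\delta<\delta_2$, then $R_0^{\rm M}=O(1)$. If $\delta>\delta_2$, then*

$$R_0^{\rm M}=h^{\,a_2-1/2+o(1)},\qquad R_0^\rho\ge\rho^{\,a_2-1/2+o(1)}\to\infty$$

*for any patch diameters $\rho\ge2h$ that tend to zero.*

*Proof.* The upper bounds follow as in Theorem 7.1, with (M) in place of (K). The lower bounds follow from Proposition 6.2 and $R_0^{\rm M}\ge R_0^{2h}$. □

*Example 7.3.* At $\delta=0.9$ we have $a_1=0.362\ldots$. The widest interval of [9] grows approximately as $h^{-0.137}$, while matrix multipliers keep every nodal interval bounded. At $\delta=0.91$, no constraints from patches of vanishing diameter prevent divergence. ■

**Theorem 7.4 (gradients at every tolerance).** *For every $\delta\in(0,1)$ there is $\kappa>0$ such that*

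$$R_1^{\rm M}=h^{\,a_2-3/2+o(1)},\qquad R_1^{\rm ex}\le Ch^{\,a_2-3/2+4\kappa}.$$

*Moreover, $R_1^\rho\ge h^{-\kappa}R_1^{\rm ex}$ for all small $h$ and all $\rho\in[2h,h^{1-\kappa}]$.*

*Proof.* The estimate of $R_1^{\rm M}$ follows from (10) and Propositions 4.2(ii), 5.2 and 6.2. By Proposition 5.2, we can choose $\kappa>0$ with $a_2+4\kappa<A_{\rm S}$. Then (10), under condition (S), bounds $R_1^{\rm ex}$. Finally, Proposition 6.2 with $\varepsilon=\kappa$ gives

$$R_1^\rho\ge h^{(1-\kappa)(a_2-3/2+\kappa)}\ge h^{\,a_2-3/2+5\kappa/2},$$

which proves the last assertion. □

## 8 Conclusions

For a scalar finite element model in three dimensions, we have found the tolerance at which the SDP bound of [9] begins to diverge under mesh refinement. Matrix multipliers move it from about 81.6% to about 90.1%. No further quadratic constraints from patches of vanishing diameter can move it again, although the true response is bounded at every tolerance below 100%. For element gradients, bounds from patches of diameter $O(h)$ lose a power of $1/h$ at every positive tolerance.

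We have not determined the behavior of the nodal bounds exactly at the two thresholds, and the exponent $\kappa$ is not explicit. The theorems do not cover frames or vector elasticity. They also leave open what can be gained from nonlocal constraints or from certificates of higher degree.
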